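\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\eps}{\epsilon}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Sig}{\Sigma_2^p}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\pt}{pt}
\DeclareMathOperator{\Rea}{Re}

\title{A Sharp Approximation Threshold for the Storage Saving in the Multi-Cycle Replenishment Storage Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

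\begin{document}
\maketitle

\begin{abstract}
In the Replenishment Storage problem (RSP), items with given reorder sizes and cycle lengths are staggered in time so that their peak total inventory is as small as possible. The saving of a schedule is the amount by which its peak falls below the sum of the reorder sizes. A uniformly random schedule attains half of the optimal saving in expectation. We prove that, when the cycles may differ and the joint cycle length is unrestricted, this is best possible: unless the polynomial hierarchy collapses, no polynomial time algorithm guarantees a constant fraction above one half, even with randomization and an NP oracle, and even if all the data are polynomially bounded. The same reduction shows that the RSP, known to be strongly NP-hard, is strongly $\Sig$-complete. For cycle lengths written in binary we also show that the minimum peak is $\Sig$-hard to approximate within some constant factor, and that the peak of a given schedule is NP-hard to approximate within any constant factor below the trivial factor $2$.
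\end{abstract}

\section{Introduction}

A warehouse that stocks several items, each reordered at fixed intervals, needs less space if the deliveries are kept from coinciding. The Replenishment Storage problem (RSP), also called the inventory staggering problem, asks for the best way to do this.

There are $n$ items. Item $i$ is delivered every $k_i$ time units in a lot that occupies $s_i$ units of space, and the lot is consumed at a constant rate. The cycle lengths $k_i$ and the reorder sizes $s_i$ are positive integers. A \emph{schedule} $\tau$ fixes an integer delivery time $\tau_i$ for each item, and with it all the other deliveries. The total inventory then repeats with the \emph{joint cycle length} $k=\mathrm{lcm}(k_1,\ldots,k_n)$. We write $V(\tau)$ for its peak and $V^*$ for the least possible peak. The problem is \emph{single-cycle} if the $k_i$ are equal and \emph{multi-cycle} in general.

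The worst schedule delivers all items together and has peak $S=\sum_i s_i$. Every schedule has peak above $S/2$, so even the worst one is a $2$-approximation. The benefit of staggering is measured by the \emph{saving}
\[
\Delta(\tau)=S-V(\tau),\qquad \Delta^*=S-V^*.
\]
The fraction $\Delta(\tau)/\Delta^*$ is the differential approximation ratio: it is $0$ for the worst schedule and $1$ for the best. In this paper we determine the largest such fraction that an efficient algorithm can guarantee, assuming that the polynomial hierarchy does not collapse. The answer is one half, and it is attained by choosing the delivery times at random.

\subsection{Related Literature}

Hall \cite{Hall} proved that the single-cycle RSP is NP-hard and gave a $(1+2/k)$-approximation for it. Hochbaum and Rao \cite{HR19} showed that the RSP is weakly NP-hard for constant $k$ and strongly NP-hard otherwise, and they gave approximation schemes for the single-cycle case. In \cite{HR20} they obtained a fully polynomial time approximation scheme for the multi-cycle RSP with constant $k$, and they asked whether a polynomial time approximation scheme (PTAS) exists when $k$ is not constant. Alon and Segev \cite{AS} gave approximation schemes for several classes of instances: polynomially bounded joint cycle length, a constant number of distinct cycle lengths, nested cycles, and pairwise coprime cycles. They also studied the sampling complexity of estimating the peak of a given schedule. The case of two items has a closed-form solution \cite{MBR}, and heuristics for more items appear in \cite{Boctor,CH,RU}.

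The optimal saving is a covering radius in an asymmetric distance, so the work on covering radii is also relevant. McLoughlin \cite{McL} proved that the covering radius of a linear code is $\Pi_2^p$-hard to compute. Guruswami, Micciancio and Regev \cite{GMR} extended this to approximation within some constant. They also observed that a random point is typically at least half the covering radius away from a code or lattice, and our bound for random schedules is their argument. Haviv and Regev \cite{HaR} proved $\Pi_2^p$-hardness for lattices in the $\ell_\infty$ norm for factors below $3/2$; see \cite{BL,Val} for recent results in other norms. In real-time scheduling, Baruah, Rosier and Howell \cite{BRH} showed that choosing feasible start times for periodic tasks with deadlines is $\Sig$-complete. We know of no earlier result that places the RSP beyond NP.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, is that approximating $\Delta^*$ within any constant factor below $2$ is $\Sig$-hard. It holds for each of two classes of instances. In the first, all $k_i$ and $s_i$ are bounded by a polynomial in $n$. In the second, the cycle lengths are written in binary and the saving at stake is a constant fraction of $S$, with a constant that depends on the factor. In both classes the joint cycle length is unrestricted. The theorem has three consequences (Corollary~\ref{cor:main}).

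First, the guarantee of a random schedule cannot be improved unless the polynomial hierarchy collapses. This remains so for polynomially bounded data, and for algorithms that may call an NP oracle, such as an integer programming solver, at unit cost.

Second, the RSP is strongly $\Sig$-complete. The integer program of \cite{HR19,HR20} has a constraint for every time unit of the joint cycle. Unless $\mathrm{NP}=\Sig$, it cannot be replaced by an exact formulation that is constructed in time polynomial in the input length.

Third, for binary cycle lengths, $V^*$ is $\Sig$-hard to approximate within some constant factor. Hence the question of \cite{HR20} has a negative answer unless the hierarchy collapses, even for algorithms with an NP oracle.

We also settle the approximability of the peak of a \emph{given} schedule. The number $S$ is always within a factor $2$ of $V(\tau)$. Theorem~\ref{thm:eval} shows that every smaller constant factor is NP-hard, for unit reorder sizes and binary cycle lengths. Table~\ref{table:summary} collects these results.

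\begin{table}[ht]
\centering\small
\caption{The multi-cycle RSP with unrestricted joint cycle length.}
\label{table:summary}
\begin{tabular}{|l|l|l|l|}
\hline
Task & Upper bound & Hardness (here) & Cycle lengths\\
\hline
Decide if $V^*\le V_0$ & in $\Sig$ & $\Sig$-complete & polynomial\\
Maximize the saving & $\frac12$, by a random schedule & $\frac12+\eps$ is $\Sig$-hard & polynomial\\
Minimize the peak & PTAS in special cases \cite{AS} & some factor above $1$ is $\Sig$-hard & binary\\
Evaluate $V(\tau)$ & factor $2$ & $2-\eps$ is NP-hard & binary\\
\hline
\end{tabular}
\end{table}

\subsection{Paper Overview}

Section~\ref{sec:prelim} gives the notation, the bound for random schedules and the known results that we use. Section~\ref{sec:cover} proves a gap of almost $2$ for a covering problem on the torus. Section~\ref{sec:rsp} realizes that problem by cycle lengths and derives the main theorem. Section~\ref{sec:eval} treats the peak of a given schedule.

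\section{Preliminaries}\label{sec:prelim}

For real $\theta$, let $\{\theta\}$ be its fractional part, $\|\theta\|$ its distance to the nearest integer, and $\ee(\theta)=\exp(2\pi\mathrm{i}\theta)$. Congruences between real numbers are modulo $1$. We write $[r]=\{1,\ldots,r\}$. Expectations over a finite set or list are uniform unless stated otherwise.

The \emph{phase} of item $i$ at time $t\in\ZZ$ is $\phi_i(t)=\{(t-\tau_i)/k_i\}$, and its inventory level is $s_i(1-\phi_i(t))$. Thus
\[
V(\tau)=\max_{t\in\ZZ}\sum_i s_i(1-\phi_i(t)),\qquad
\Delta(\tau)=\min_{t\in\ZZ}\sum_i s_i\phi_i(t).
\]
Each phase averages less than $1/2$ over a cycle, which gives $S/2<V(\tau)\le S$.

\subsection{The saving of a random schedule}

\begin{lemma}[after \cite{GMR}]\label{lem:half}
If the $\tau_i$ are independent and uniform modulo $k_i$, then $\EE\,\Delta(\tau)\ge\Delta^*/2$.
\end{lemma}

\begin{proof}
Let $t$ and $t'$ attain $\Delta(\tau)$ and $\Delta(\tau')$. Evaluating the schedule $\tau+\tau'$ at time $t+t'$ and using $\{a+b\}\le\{a\}+\{b\}$ gives $\Delta(\tau+\tau')\le\Delta(\tau)+\Delta(\tau')$. For an optimal $\tau^*$ we get $\Delta^*\le\Delta(\tau)+\Delta(\tau^*-\tau)$, and both schedules on the right are uniform.
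\end{proof}

\subsection{Tools}

The reduction starts from a $3$-CNF formula whose variables are divided into \emph{universal} and \emph{existential} ones. Each clause has three literals, repetitions allowed, and each variable occurs at least once.

\begin{theorem}[\cite{HRT}]\label{thm:HRT}
There are constants $\gamma>0$ and $B_0$ such that, for formulas in which every variable occurs at most $B_0$ times, it is $\Sig$-hard to distinguish case {\rm(F)}, the yes case, from case {\rm(T)}:
\begin{itemize}
\item[\rm(F)] There is an assignment to the universal variables all of whose extensions violate at least a $\gamma$ fraction of the clauses.
\item[\rm(T)] Every assignment to the universal variables extends to one that satisfies all the clauses.
\end{itemize}
\end{theorem}

By taking disjoint copies we may assume that the number of clauses exceeds any given constant.

\begin{theorem}[see, e.g., \cite{Alon}]\label{thm:exp}
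For every $\lambda>0$ there is an $R$ such that, for all large $N$, one can construct in polynomial time an $R$-regular graph on $N$ vertices whose nontrivial eigenvalues are at most $\lambda R$ in absolute value.
\end{theorem}

Let $\cN(a)$ be the list of neighbors of a vertex $a$ in this graph. For any function $u$ from the vertices to $[0,M]$, the eigenvalue bound and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:exp}
\EE_a\bigl|\EE_{b\in\cN(a)}u(b)-\EE_b\,u(b)\bigr|\le\lambda M.
\end{equation}

\begin{theorem}[\cite{Iw}]\label{thm:iw}
There is an absolute constant $c_0$ such that, if a positive integer has at most $h$ distinct prime factors, where $h\ge2$, then every interval of length $c_0(h\log h)^2$ contains an integer coprime to it.
\end{theorem}

\begin{lemma}\label{lem:digits}
Let $0<\eta<1$, let $D\ge2/\eta$ be an integer, and let $\theta_1,\ldots,\theta_{n_0}$ be real. There is an integer multiple $u$ of $D^{-n_0-1}$ such that $\{uD^\alpha-\theta_\alpha\}\le\eta$ for all $\alpha\in[n_0]$.
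\end{lemma}

\begin{proof}
Modulo $1$, the arc $[\theta_\alpha,\theta_\alpha+\eta]$ contains an interval $[d_\alpha/D,(d_\alpha+1)/D)$ with $d_\alpha\in\{0,\ldots,D-1\}$. Take $u=\sum_\alpha d_\alpha D^{-\alpha-1}$.
\end{proof}

\section{A covering problem and its hardness}\label{sec:cover}

A \emph{covering instance} $(A,c,w)$ consists of an integer $m\times\nu$ matrix $A$, rational column costs $c_j\ge0$ and rational row weights $w_i>0$. For $x\in\RR^m$ let
\begin{equation}\label{eq:dist}
\dist(x)=\min_{y\in\RR^\nu}\Bigl(\sum_{j}c_j\|y_j\|+\sum_i w_i\|x_i+(Ay)_i\|\Bigr),
\qquad \rho=\max_x\dist(x).
\end{equation}
In Section~\ref{sec:rsp}, the vector $x$ will be determined by the schedule, the vector $y$ by the time, and $\rho$ will approximate $\Delta^*$. In this section we build from a formula an instance in which $\rho$ is at least about $1$ in case (F) and at most about $1/2$ in case (T).

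The idea is as follows. The vector $x$ encodes an assignment to the universal variables. Columns of cost zero let the minimizer add to $x$ an encoding of several assignments to the existential variables. The other columns are priced so that cancelling the resulting vector costs about its largest average size under a certain family of weights. Each weight makes a guess at the encoded assignments, and it is switched on only if the guess violates many clauses. A correct guess picks out entries of almost the largest size. A wrong guess sees only entries of average size, which is half as much.

\subsection{Probes, labelings and shifts}

Fix $0<\eps<1/20$. Until the end of this section, a \emph{constant} is a number that depends only on $\eps$. Let $\psi(\theta)=2\|\theta\|$, which has mean $1/2$ and maximum $\psi(1/2)=1$. By Fej\'er's theorem there are real trigonometric polynomials $\kappa$ and $\tilde\psi$ of period $1$, and of degree at most some $K$, with
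\[
\kappa\ge0,\qquad \int_0^1\kappa=1,\qquad \int_0^1\kappa\psi\ge1-\eps,\qquad |\tilde\psi-\psi|\le\eps.
\]
Put $Q=2K+1$. Averaging over $Q$ equally spaced points integrates $\kappa$ and $\kappa\tilde\psi$ exactly. Hence, for every $\theta$,
\begin{equation}\label{eq:kappa}
\EE_{z\in\ZZ_Q}\,\kappa(z/Q+\theta)=1,\qquad
\EE_{z\in\ZZ_Q}\,\kappa(z/Q+\theta)\psi(z/Q+\theta)\ge1-3\eps.
\end{equation}
Let $M$ be an integer that bounds $\max\kappa$ and also the product of the $\ell_1$ norms of the Fourier coefficients of $\kappa$ and $\tilde\psi$. Set
\[
\Lambda=K!,\qquad \delta=\frac{\eps}{M},\qquad J=2K^2\Bigl\lceil\frac2{\delta^2}\Bigr\rceil,\qquad \beta=\frac{\gamma}{6144\,MJ\Lambda^2}.
\]
Then choose an integer $r$, and a multiple $Z$ of $2\Lambda$, such that
\begin{equation}\label{eq:r}
r\ge\frac{4J}{\gamma^2\eps},\qquad r\ge\frac{16M\ln(2/\delta^2)}{\beta\gamma},\qquad Z\ge\frac{r+1}{\eps}.
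\end{equation}
The \emph{grid} is the set of multiples of $1/Z$ modulo $1$. A grid value $\theta$ \emph{reads} true if $\Rea\ee(\Lambda\theta)>0$, and false otherwise. In particular, $0$ reads true and $1/(2\Lambda)$ reads false.

Take a formula as in Theorem~\ref{thm:HRT}. Let $\cC$ be its set of clauses, $N=|\cC|$, and $X$ its set of variables. The elements of $[J]$ are called \emph{blocks}.

\paragraph{Points and ports.} The set of \emph{points} is $P=\cC\cup(X\times[J])$. Let $\Pi$ be a set of $6J$ \emph{ports}. Half of them are \emph{variable ports} $(l,j)\in[3]\times[J]$, and the other half are \emph{clause ports}. For a clause $C$ whose $l$th literal has variable $v$, let $\pt(C,(l,j))=(v,j)$. For a clause port $\pi$, let $\pt(C,\pi)=C$.

\paragraph{Labels.} A \emph{label} of $C$ is a map $\sigma$ from $\Pi$ to the grid that vanishes on the clause ports and has $\sigma(l,j)\in\{0,1/(2\Lambda)\}$ whenever the $l$th variable of $C$ is universal. The label \emph{violates $C$ in block $j$} if the values read from $\sigma(1,j),\sigma(2,j),\sigma(3,j)$ falsify the three respective literals. A \emph{labeling} $G$ consists of a grid value $G_0$ and of a label $G_s(C,\cdot)$ for each $s\in[r]$ and each clause $C$. The labels need not be consistent with each other.

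\paragraph{Probes.} The rows of $A$ will be indexed by $\Omega=\ZZ_Q\times P^r$. A \emph{probe} is a tuple $(z,C_1,\pi_1,\ldots,C_r,\pi_r)\in\ZZ_Q\times(\cC\times\Pi)^r$. Its \emph{row} is $\omega=(z,\pt(C_1,\pi_1),\ldots,\pt(C_r,\pi_r))$. Let $\mu$ be the distribution of the row of a uniform probe.

Given a labeling $G$ and a probe, an index $s$ is \emph{flagged in block $j$} if $\pi_s$ is a clause port and $G_s(C_s,\cdot)$ violates $C_s$ in block $j$. Let $\chi_G=1$ if every block has at least $\gamma r/4$ flagged indices, and let $\chi_G=0$ otherwise. The \emph{weight} of the probe is
\[
W_G=\chi_G\,\kappa(\theta_G)\in[0,M],\qquad\text{where}\quad \theta_G=\frac zQ+G_0+\sum_{s=1}^rG_s(C_s,\pi_s).
\]
The \emph{value} of a function $f:\Omega\to[0,1]$ is $\val(f)=\max_G\EE[W_G\,f(\omega)]$, where the expectation is over a uniform probe.

\paragraph{Shifts.} A \emph{shift} is a function on $\Omega$ of the form $g(z,p_1,\ldots,p_r)=g_0+\sum_s g_s(p_s)$. Here $g_0\in\RR$, and each $g_s:P\to\RR$ vanishes except at the points $(v,j)$ with $v$ existential.

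\subsection{The value in the two cases}

\begin{lemma}\label{lem:F}
In case {\rm(F)} there is an $x\in\RR^\Omega$ with the following property. For every shift $g$ there is a labeling $G$ such that the weight $W_G$ of a probe depends only on its row, and $\EE[W_G\,\psi(x+g)]\ge1-5\eps$.
\end{lemma}

\begin{proof}
Let $\xi$ be the assignment promised by (F). Define $a:P\to\RR$ by $a(v,j)=1/(2\Lambda)$ if $v$ is universal and false under $\xi$, and $a=0$ at all other points. Let
\[
x(z,p_1,\ldots,p_r)=z/Q+\sum_s a(p_s).
\]
Given $g$, let $G_0$ be a grid value nearest to $g_0$, and let $a_s(p)$ be a grid value nearest to $a(p)+g_s(p)$. Set $G_s(C,\pi)=a_s(\pt(C,\pi))$. This is a labeling. Both $\theta_G$ and $\chi_G$ are determined by the row, since the row contains $C_s$ whenever $\pi_s$ is a clause port.

For fixed $s$ and $j$, the values read from $a_s(v,j)$, $v\in X$, form an extension of $\xi$. So $s$ is flagged in block $j$ with probability at least $\gamma/2$, independently for different $s$. Chebyshev's inequality and a union bound over the blocks give $\Pr[\chi_G=0]\le4J/(\gamma^2r)\le\eps$.

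The rounding ensures $\|x+g-\theta_G\|\le(r+1)/(2Z)$, and so $\psi(x+g)\ge\psi(\theta_G)-\eps$. Since $\chi_G$ does not depend on $z$, we may average over $z$ first. By \eqref{eq:kappa},
\[
\EE[W_G\,\psi(x+g)]\ge(1-\eps)(1-4\eps)\ge1-5\eps.\qedhere
\]
\end{proof}

In case (T) the vector $x$ is arbitrary, and it may resemble the encodings of several assignments at once. We list these by a Johnson-type bound, as in the list decoding of XOR codes (cf.\ \cite{IJKW}), and answer each member of the list in a block of its own. It is essential that the length of the list does not depend on $r$.

\begin{lemma}\label{lem:T}
In case {\rm(T)}, for every $x\in\RR^\Omega$ there is a shift $g$ with $\val(\psi(x+g))\le\frac12+3\eps$.
\end{lemma}

\begin{proof}
A \emph{product} is a function $u(z,p_1,\ldots,p_r)=\prod_su_s(p_s)$, where each $u_s:P\to\mathbb{C}$ satisfies $|u_s|\le1$ and equals $1$ on $\cC$. Inner products on $\Omega$ are taken with respect to $\mu$, and those on $P$ with respect to the distribution of $\pt(C,\pi)$ for uniform $(C,\pi)$. For two products, $\langle u,u'\rangle=\prod_s\langle u_s,u'_s\rangle$.

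\emph{The lists.} Consider the $2K^2$ pairs of integers $(h,h')$ with $1\le h\le K$ and $1\le|h'|\le K$. Let $F_{h,h'}=\ee(-hz/Q-h'x)$, a function on $\Omega$. Call a product $u$ \emph{heavy} for $(h,h')$ if $|\langle u,F_{h,h'}\rangle|\ge\delta$.

Suppose that $q$ heavy products have pairwise inner products of absolute value at most $\delta^2/2$. Multiply them by scalars of modulus $1$ so that their inner products with $F_{h,h'}$ are positive, and add them. The Cauchy--Schwarz inequality gives $q^2\delta^2\le q+q^2\delta^2/2$, so $q\le2/\delta^2$. For each pair $(h,h')$ fix a maximal family of this kind. Every heavy $u$ then has $|\langle u,u'\rangle|>\delta^2/2$ for some member $u'$. This includes the case that $u$ is itself a member, because $\langle u,u\rangle\ge\delta^2$.

There are at most $J$ triples $(h,h',u')$ with $u'$ in the family of $(h,h')$. Give each a different block. Write $(h_j,h'_j,u^j)$ for the triple of block $j$, and let $m_j=\Lambda/h_j$, a positive integer.

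\emph{The shift.} For each block $j$ in use and each $s\in[r]$, set a universal variable $v$ to true if $\Rea\bigl(u^j_s(v,j)^{m_j}\bigr)>0$, and to false otherwise. By (T), this extends to a satisfying assignment $\xi_{s,j}$. Put
\[
b_s(v,j)=u^j_s(v,j)^{m_j}\,\ee\bigl(-m_jh'_j\,g_s(v,j)\bigr).
\]
For each existential $v$, choose $g_s(v,j)$ so that $b_s(v,j)$ is real, nonnegative if $\xi_{s,j}(v)$ is true, and nonpositive otherwise. This is possible because $m_jh'_j\ne0$. Let $g_s$ vanish on the unused blocks. Finally choose $g_0$ so that $\EE_\mu\psi(x+g)\le1/2$. This is possible because the average of the left side over $g_0\in[0,1]$ is $1/2$.

Now fix a labeling $G$. For a pair $(h,h')$ let
\[
\Phi_s(C,\pi)=\ee\bigl(hG_s(C,\pi)+h'g_s(\pt(C,\pi))\bigr),
\]
and let $u_s(p)$ be the average of $\Phi_s$ over the pairs $(C,\pi)$ with $\pt(C,\pi)=p$. These factors define a product $u^{h,h'}$. Conditioning a uniform probe on its row shows that
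\begin{equation}\label{eq:corr}
\bigl|\EE\,\ee\bigl(h\theta_G+h'(x+g)\bigr)\bigr|=|\langle u^{h,h'},F_{h,h'}\rangle|.
\end{equation}

\emph{Case 1: no $u^{h,h'}$ is heavy for its pair.} Expand $\EE[\kappa(\theta_G)\tilde\psi(x+g)]$ in the harmonics $h$ of $\kappa$ and $h'$ of $\tilde\psi$. The terms with $h=0$ add up to $\EE\,\tilde\psi(x+g)\le\frac12+\eps$. The terms with $h\ne0$ and $h'=0$ vanish on averaging over $z$. By \eqref{eq:corr} and complex conjugation, the other terms contribute at most $M\delta=\eps$. Since $\EE\,\kappa(\theta_G)=1$, replacing $\tilde\psi$ by $\psi$ adds at most $\eps$. As $\chi_G\le1$, we obtain $\EE[W_G\,\psi(x+g)]\le\frac12+3\eps$.

\emph{Case 2: some $u=u^{h,h'}$ is heavy for its pair.} Then there is a block $j$ with $(h_j,h'_j)=(h,h')$ and $\prod_s|\langle u_s,u^j_s\rangle|>\delta^2/2$. Call $s$ \emph{good} if $|\langle u_s,u^j_s\rangle|\ge1-\beta$. Each factor is at most $1$, so all but at most $\ln(2/\delta^2)/\beta$ indices are good.

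Let $s$ be good, and let $\Phi'_s(C,\pi)=u^j_s(\pt(C,\pi))$. Under the uniform distribution on $\cC\times\Pi$ we have $\langle\Phi_s,\Phi'_s\rangle=\langle u_s,u^j_s\rangle$. Hence $\EE|\Phi_s-\zeta\Phi'_s|^2\le2\beta$ for some scalar $\zeta$ of modulus $1$. Both functions equal $1$ on the clause ports, which have probability $1/2$, so $|1-\zeta|^2\le4\beta$. The triangle inequality now gives $\EE|\Phi_s-\Phi'_s|^2\le16\beta$. By Markov's inequality and a union bound over the $6J$ ports, all but a fraction $384J\Lambda^2\beta$ of the clauses $C$ satisfy
\begin{equation}\label{eq:close}
|\Phi_s(C,\pi)-\Phi'_s(C,\pi)|<\frac1{2\Lambda}\qquad\text{for all }\pi\in\Pi.
\end{equation}

Let $C$ be such a clause, and let $v$ be its $l$th variable. On the unit disk the $m_j$th power is $\Lambda$-Lipschitz. Applying it to \eqref{eq:close} at the port $(l,j)$ gives
\[
\bigl|\ee\bigl(\Lambda G_s(C,(l,j))\bigr)-b_s(v,j)\bigr|<\tfrac12.
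\]
If $v$ is universal, then $g_s(v,j)=0$ and the first term is $\pm1$. If $v$ is existential, then $b_s(v,j)$ is real and has absolute value greater than $1/2$. In both cases the real parts of the two terms are nonzero and have the same sign. So $G_s(C,(l,j))$ reads $\xi_{s,j}(v)$. Since $\xi_{s,j}$ satisfies $C$, the label $G_s(C,\cdot)$ does not violate $C$ in block $j$.

The expected number of indices flagged in block $j$ is therefore at most
\[
\frac{\ln(2/\delta^2)}{\beta}+384J\Lambda^2\beta r\le\frac{\gamma r}{16M}+\frac{\gamma r}{16M}=\frac{\gamma r}{8M}.
\]
By Markov's inequality, $\Pr[\chi_G=1]\le1/(2M)$. Thus $\EE[W_G\,\psi(x+g)]\le1/2$.
\end{proof}

\subsection{Localizing the value}

The value is a maximum over exponentially many labelings. To express it by polynomially many columns, we replace it by an average of maxima of constant size. For lists of clauses $\cB_1,\ldots,\cB_r$, define $\val(f;\cB_1,\ldots,\cB_r)$ in the same way as $\val(f)$, but with $C_s$ drawn uniformly from $\cB_s$. The next proof adapts the sampling argument for dense constraint satisfaction problems \cite{GGR,AFKK}.

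\begin{lemma}\label{lem:sample}
There is a constant $\lambda>0$ such that the graph of Theorem~\ref{thm:exp} on the vertex set $\cC$ satisfies, for every $f:\Omega\to[0,1]$,
\[
\EE_{a\in\cC^r}\val(f;\cN(a_1),\ldots,\cN(a_r))\le\val(f)+\eps.
\]
\end{lemma}

\begin{proof}
We replace the $r$ lists $\cC$ one at a time. It suffices to show that replacing one list by $\cN(a)$, for a uniform $a\in\cC$, raises the expected value by at most $\eps/r$, whatever the other lists are. By symmetry we consider the first list.

Write $G'=(G_0,G_2,\ldots,G_r)$ and $d=(C_2,\ldots,C_r)\in\cB_2\times\cdots\times\cB_r$. Let $F(C,\sigma,d,G')\in[0,M]$ be the average of $W_Gf$ over $z$ and the ports, when the first clause is $C$ and has label $\sigma$. The labels in $G_1$ can be optimized separately, so
\[
\val(f;\cB_1,\ldots,\cB_r)=\max_{G'}\EE_{C\in\cB_1}U_{G'}(C),\qquad U_{G'}(C)=\max_\sigma\EE_dF(C,\sigma,d,G').
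\]
Draw $T$ independent samples of $d$, and define $\hat U_{G'}$ like $U_{G'}$ with $\EE_d$ replaced by the sample average. A clause has at most $\ell=Z^{3J}$ labels. So for fixed $C$ and $G'$, the expectation of $|\hat U_{G'}(C)-U_{G'}(C)|$ over the sample is at most $\ell M/\sqrt T$.

For a fixed sample, the function $\hat U_{G'}$ is determined by $G_0$ and by $(r-1)T$ labels. There are thus at most $\ell^{rT}$ such functions, and \eqref{eq:exp} gives
\[
\EE_a\max_{G'}\bigl|\EE_{C\in\cN(a)}\hat U_{G'}(C)-\EE_{C\in\cC}\hat U_{G'}(C)\bigr|\le\ell^{rT}\lambda M.
\]
For each $a$, take a $G'$ that is optimal for $\cB_1=\cN(a)$. It does not depend on the sample. Pass from $U_{G'}$ to $\hat U_{G'}$, then from $\cN(a)$ to $\cC$, and then back to $U_{G'}$. Taking expectations over $a$ and the sample yields
\[
\EE_a\val(f;\cN(a),\cB_2,\ldots,\cB_r)\le\val(f;\cC,\cB_2,\ldots,\cB_r)+\frac{2\ell M}{\sqrt T}+\ell^{rT}\lambda M.
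\]
Choose $T$ and then $\lambda$ so that each of the last two terms is at most $\eps/(2r)$.
\end{proof}

\subsection{The covering instance}

Fix the graph of Lemma~\ref{lem:sample}, which has constant degree $R$. A \emph{box} is an element $a\in\cC^r$. Let $I=\ZZ_Q\times([R]\times\Pi)^r$. A box $a$ and an index $\iota=(z,i_1,\pi_1,\ldots,i_r,\pi_r)\in I$ determine the probe in which $C_s$ is the $i_s$th neighbor of $a_s$. Denote its row by $\omega(a,\iota)$ and its weight by $W_G(a,\iota)$.

The graph is regular, so a uniform pair $(a,\iota)$ gives a uniform probe. The number of pairs with row $\omega$ is therefore
\begin{equation}\label{eq:n}
n(\omega)=\mu(\omega)N^r|I|.
\end{equation}
It lies between $1$ and $(R\max\{3J,B_0\})^r$. Let the constant $n^*$ be a common multiple of all integers in this range, and let $B=\lceil4M/\eps\rceil$.

The instance has row set $\Omega$, row weights $w_\omega=2M\mu(\omega)$, and two kinds of columns.
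\begin{itemize}
\item \emph{Shift columns} have cost $0$. There is one for each free parameter $g_0$ or $g_s(v,j)$ of a shift, namely the $0/1$ vector of coefficients of that parameter. Their real combinations are exactly the shifts.
\item \emph{Box columns} are indexed by a box $a$ and a vector $b\in\{-B,\ldots,B\}^I$. Their entries and costs are
\[
A_{\omega,(a,b)}=\frac{n^*}{n(\omega)}\sum_{\iota:\ \omega(a,\iota)=\omega}b_\iota,
\qquad
c_{(a,b)}=\frac{2n^*}{N^r}\Bigl\lceil\max_G\EE_{\iota\in I}\bigl[W_G(a,\iota)\,|b_\iota|\bigr]\Bigr\rceil.
\]
\end{itemize}

\begin{theorem}\label{thm:cover}
For fixed $\eps$, the instance $(A,c,w)$ is computable in polynomial time. Its costs and weights have a polynomially bounded common denominator. The quantities $\sum_jc_j+\sum_iw_i$ and $\max_i\sum_j|A_{ij}|$ are bounded by integer constants $\Gamma$ and $L$. In case {\rm(F)}, $\rho\ge1-5\eps$. In case {\rm(T)}, $\rho\le\frac12+5\eps$.
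\end{theorem}

\begin{proof}
The rounded maximum in $c_{(a,b)}$ depends only on $b$ and on the signs and quantifier types of the literals in the $rR$ clauses of the lists $\cN(a_s)$. It can therefore be read from a table of constant size. There are $O(N^r)$ box columns, each of cost $O(N^{-r})$, and the row weights sum to $2M$. The number $N^r|I|$ is a common denominator. Each row meets a bounded number of columns, and the entries are bounded.

\emph{Case {\rm(F)}.} Take $x$ from Lemma~\ref{lem:F}, and let $y$ attain $\dist(x)$. Since $A$ is integral, we may assume that $|y_j|=\|y_j\|$ for all $j$. Write $Ay=g+d$, where $g$ comes from the shift columns and $d$ from the box columns. Let $G$ be the labeling that Lemma~\ref{lem:F} gives for $g$, and regard its weight as a function $W$ on $\Omega$. By \eqref{eq:n}, every box column satisfies
\[
2\sum_\omega\mu(\omega)W(\omega)\,|A_{\omega,(a,b)}|\le\frac{2n^*}{N^r}\,\EE_\iota\bigl[W_G(a,\iota)|b_\iota|\bigr]\le c_{(a,b)}.
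\]
Hence $2\EE_\mu[W|d|]\le\sum_jc_j\|y_j\|$. Using $\psi(x+g)\le2|d|+2\|x+Ay\|$ and $W\le M$, we get
\[
1-5\eps\le\EE_\mu[W\psi(x+g)]\le\sum_jc_j\|y_j\|+\sum_\omega w_\omega\|x_\omega+(Ay)_\omega\|=\dist(x).
\]

\emph{Case {\rm(T)}.} Given $x$, take $g$ from Lemma~\ref{lem:T} and let $f=\psi(x+g)$. Let $u(\omega)\in[-\frac12,\frac12]$ be congruent to $-(x+g)(\omega)$, and let $b(\omega)$ be $Bu(\omega)$ rounded towards zero. Then $2|b(\omega)|/B\le f(\omega)$.

Use the shift columns to produce $g$. For each box $a$, give the coefficient $1/(Bn^*)$ to the column with $b_\iota=b(\omega(a,\iota))$, and the coefficient $0$ to its other columns. In row $\omega$ the box columns then add up to exactly $b(\omega)/B$. So $\|x+Ay\|\le1/B$ in every row, and the rows contribute at most $2M/B$ to \eqref{eq:dist}. The columns contribute at most
\[
\EE_{a\in\cC^r}\val(f;\cN(a_1),\ldots,\cN(a_r))+\frac2B\le\frac12+4\eps+\frac2B,
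\]
by Lemmas~\ref{lem:sample} and~\ref{lem:T}. The total is at most $\frac12+5\eps$.
\end{proof}

\section{The approximation threshold of the multi-cycle RSP}\label{sec:rsp}

We now turn the instance of Theorem~\ref{thm:cover} into an RSP instance. Each row of $A$ becomes a linear relation among the reciprocals of the cycle lengths. For the moment we allow reorder sizes to be nonnegative rationals.

\subsection{Realizing a covering instance}

\begin{definition}\label{def:real}
Let $0<\eta<1$. An \emph{$\eta$-realization} of $(A,c,w)$ is an RSP instance with the following items: two items $j^+,j^-$ of size $c_j$ for each column $j$; two items $i^+,i^-$ of size $w_i$ for each row $i$; and, for each row $i$, a separate and possibly empty set $\cL_i$ of \emph{links}. Each link $\alpha\in\cL_i$ has an integer coefficient $b_\alpha$ and size $w_i|b_\alpha|$. The items $j^+$, $j^-$ and $i^-$ are called \emph{free}. We require:
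\begin{itemize}
\item[(R1)] For every row $i$, we have $k_{i^+}\ge1/\eta$ and
\[
\frac1{k_{i^+}}-\frac1{k_{i^-}}=\sum_jA_{ij}\Bigl(\frac1{k_{j^+}}-\frac1{k_{j^-}}\Bigr)+\sum_{\alpha\in\cL_i}\frac{b_\alpha}{k_\alpha}.
\]
\item[(R2)] For every schedule and all real targets $\theta_\alpha$ for the free items, there is an integer $t$ such that $\{\phi_\alpha(t)-\theta_\alpha\}\le\eta$ for every free item $\alpha$, and $\sum_{\alpha\in\cL_i}|b_\alpha|\phi_\alpha(t)\le\eta$ for every row $i$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:real}
Every $\eta$-realization satisfies $|\Delta^*-\rho|\le(3L+5)\Gamma\eta$.
\end{lemma}

\begin{proof}
Fix a schedule $\tau$. Multiply the identity in (R1) by $t$ and substitute $t/k_\alpha\equiv\phi_\alpha(t)+\tau_\alpha/k_\alpha$. At all times,
\begin{equation}\label{eq:phase}
\phi_{i^+}-\phi_{i^-}\equiv x_i(\tau)+\sum_jA_{ij}(\phi_{j^+}-\phi_{j^-})+\sum_{\alpha\in\cL_i}b_\alpha\phi_\alpha,
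\end{equation}
where $x(\tau)\in\RR^m$ does not depend on $t$.

For the lower bound, take any time and put $y_j=\phi_{j^+}-\phi_{j^-}$. Then $\|y_j\|\le\phi_{j^+}+\phi_{j^-}$, and by \eqref{eq:phase},
\[
\|x_i(\tau)+(Ay)_i\|\le\phi_{i^+}+\phi_{i^-}+\sum_{\alpha\in\cL_i}|b_\alpha|\phi_\alpha.
\]
Summing with the weights $c_j$ and $w_i$ gives $\Delta(\tau)\ge\dist(x(\tau))$. The delivery time $\tau_{i^+}$ affects only the coordinate $x_i(\tau)$, and moves it in steps of $1/k_{i^+}\le\eta$. So $x(\tau)$ can be brought within $\eta$ of any vector, in every coordinate and modulo $1$. It follows that $\Delta^*\ge\rho-\Gamma\eta$.

For the upper bound, let $y\in[-\frac12,\frac12]^\nu$ attain $\dist(x(\tau))$, and let $u_i\in[-\frac12,\frac12]$ be congruent to $x_i(\tau)+(Ay)_i$. Write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. Apply (R2) with the targets
\[
\theta_{j^+}=(y_j)_+,\qquad\theta_{j^-}=(y_j)_-,\qquad\theta_{i^-}=(u_i)_-+(L+1)\eta.
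\]
At the resulting time, the right side of \eqref{eq:phase} is congruent to $u_i$ plus an error of absolute value at most $(L+1)\eta$. Hence $\phi_{i^+}$ is congruent to a number between $(u_i)_+$ and $(u_i)_++(2L+3)\eta$. A phase is at most any nonnegative number congruent to it. Therefore
\[
\phi_{j^+}+\phi_{j^-}\le|y_j|+2\eta,\qquad\phi_{i^+}+\phi_{i^-}\le|u_i|+(3L+5)\eta-\sum_{\alpha\in\cL_i}|b_\alpha|\phi_\alpha+E_i,
\]
where $E_i=\sum_{\alpha\in\cL_i}|b_\alpha|\phi_\alpha\le\eta$. Thus the items of column $j$ contribute at most $c_j(|y_j|+2\eta)$ to the saving, and the items of row $i$, links included, contribute at most $w_i(|u_i|+(3L+6)\eta)$. We may take the integer $\Gamma$ of Theorem~\ref{thm:cover} to be at least twice $\sum_jc_j+\sum_iw_i$. Then $\Delta(\tau)\le\dist(x(\tau))+(3L+5)\Gamma\eta$ for every $\tau$.
\end{proof}

\subsection{A realization without links}

\begin{lemma}\label{lem:binary}
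For every constant $\eta$, an $\eta$-realization without links, with cycle lengths written in binary, can be computed in polynomial time. It has $S\le2\Gamma$.
\end{lemma}

\begin{proof}
Let $D=\max\{L+1,\lceil2/\eta\rceil\}$. Number the free items $1,\ldots,n_0$, with the items $i^-$ last, and give item $\alpha$ the frequency $f_\alpha=D^\alpha$. Let
\[
f_{i^+}=f_{i^-}+\sum_jA_{ij}(f_{j^+}-f_{j^-}).
\]
This is positive because $D>L$. Let $T$ be $D$ times the product of all the frequencies, and set $k_\alpha=T/f_\alpha$ for every item. These integers have polynomially many bits and satisfy (R1).

For (R2), apply Lemma~\ref{lem:digits} to the numbers $\theta_\alpha+\tau_\alpha/k_\alpha$ and take $t=uT$. This is an integer because $D^{n_0+1}$ divides $T$, and $t/k_\alpha=uD^\alpha$ for every free item.
\end{proof}

\subsection{A realization with polynomially bounded cycle lengths}

To keep the cycle lengths small, we carry out each sum in (R1) one term at a time. Every partial sum is approximated by a unit fraction with a new denominator, and links absorb the errors.

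\begin{lemma}\label{lem:unary}
For every constant $\eta$, an $\eta$-realization in which all $k_\alpha$ and $|b_\alpha|$ are bounded by a polynomial in $m+\nu$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $H$ be a large integer. We choose $O(m+\nu)$ pairwise coprime \emph{moduli} in $[2,2H^3]$, one after another. By Theorem~\ref{thm:iw}, there is a $Y=O(((m+\nu)\log H)^3)$ such that, at every step, each real number is within $Y$ of an integer coprime to all earlier moduli. We say that such a modulus is chosen \emph{near} the number. It can be found by trying the candidates in turn. Put $\vartheta=(L+Y)/H$. Taking $H$ to be a large constant times $(m+\nu)^4$ makes $\vartheta$ smaller than any prescribed positive constant.

For each item $j^+$ and $j^-$, choose a modulus near $H^3$ as its cycle length. Then treat each row $i$ as follows, with new moduli for each row. Write
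\[
\sum_jA_{ij}\Bigl(\frac1{k_{j^+}}-\frac1{k_{j^-}}\Bigr)=\sum_{l=1}^{\ell}\frac{\sigma_l}{q_l},
\]
where $\ell\le2L$, $\sigma_l=\pm1$, and each $q_l$ is the cycle length of some $j^+$ or $j^-$. For $l=0,\ldots,\ell$, choose $p_l$ near $H^2-H(\sigma_1+\cdots+\sigma_l)$. For $l\ge1$, let $d_l=\sigma_l(p_{l-1}-p_l)$ and choose $r_l$ near $p_{l-1}p_l/d_l$. Then
\[
p_l=H^2(1+O(\vartheta)),\qquad d_l=H(1+O(\vartheta)),\qquad q_l,\,r_l=H^3(1+O(\vartheta)),
\]
so all moduli do lie in $[2,2H^3]$.

Set $k_{i^-}=p_0$ and $k_{i^+}=p_\ell$. For each $l\ge1$ add two links to $\cL_i$. The first has cycle length $q_lr_l$ and coefficient $\sigma_l(q_l-r_l)$. The second has cycle length $p_{l-1}p_lr_l$ and coefficient $\sigma_l(d_lr_l-p_{l-1}p_l)$. Summing the identities
\[
\frac1{p_l}-\frac1{p_{l-1}}=\frac{\sigma_l}{q_l}+\frac{\sigma_l(q_l-r_l)}{q_lr_l}+\frac{\sigma_l(d_lr_l-p_{l-1}p_l)}{p_{l-1}p_lr_l}
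\]
over $l$ gives (R1).

For (R2), the Chinese remainder theorem lets us prescribe $t$ separately modulo each modulus. The cycle lengths of the free items are distinct moduli larger than $1/\eta$. We first choose the residues modulo these so as to meet the targets. Then we go through each row in the order $l=1,\ldots,\ell$.

Let $\alpha$ be the first link of step $l$. The residue of $t$ modulo $q_l$ is already fixed. Let $e\in[0,q_l)$ be congruent to $t-\tau_\alpha$ modulo $q_l$, and prescribe $t\equiv\tau_\alpha+e\pmod{r_l}$. Then $\phi_\alpha=e/(q_lr_l)<1/r_l$, so
\[
|b_\alpha|\phi_\alpha\le|q_l-r_l|/r_l=O(\vartheta).
\]
Let $\alpha'$ be the second link. The residue of $t$ modulo $p_{l-1}r_l$ is now fixed. In the same way we choose the residue modulo $p_l$ so that $\phi_{\alpha'}<1/p_l$. By the choice of $r_l$,
\[
|b_{\alpha'}|\phi_{\alpha'}\le d_lY/p_l=O(\vartheta).
\]
The sum over the links of a row is $O(L\vartheta)$, which is at most $\eta$ when $\vartheta$ is small enough.
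\end{proof}

\subsection{The threshold}

\begin{theorem}\label{thm:main}
For every constant $0<\eps<1/2$ it is $\Sig$-hard, given a multi-cycle RSP instance and a rational $\Delta_0>0$, to distinguish
\[
\Delta^*\ge\Delta_0\qquad\text{from}\qquad\Delta^*\le(\tfrac12+\eps)\Delta_0.
\]
This holds under either one of the following restrictions:
\begin{itemize}
\item[\rm(a)] All cycle lengths and reorder sizes are bounded by a polynomial in $n$, whose degree depends on $\eps$.
\item[\rm(b)] The cycle lengths are written in binary, and $S\le\Gamma_\eps\Delta_0$ for a constant $\Gamma_\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\eps$ is rational. Apply Theorem~\ref{thm:cover} with $\eps_0=\eps/20$ to a formula from Theorem~\ref{thm:HRT}, and put $\eta=\eps_0/((3L+5)\Gamma)$. Realize the covering instance by Lemma~\ref{lem:unary} for (a), and by Lemma~\ref{lem:binary} for (b). By Lemma~\ref{lem:real}, $\Delta^*\ge\Delta_0:=1-6\eps_0$ in case (F), while $\Delta^*\le\frac12+6\eps_0\le(\frac12+\eps)\Delta_0$ in case (T). In (b) we have $S\le2\Gamma\le4\Gamma\Delta_0$.

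Finally, delete the items of size zero, and multiply all sizes and $\Delta_0$ by the common denominator of $c$ and $w$. At least $2|\Omega|\ge N$ items remain, so the bounds in (a) are polynomial in $n$.
\end{proof}

\begin{corollary}\label{cor:main}
The following hold for the multi-cycle RSP with unrestricted joint cycle length.
\begin{itemize}
\item[\rm(i)] Let $\eps>0$ be constant. Unless the polynomial hierarchy collapses, no randomized polynomial time algorithm with an NP oracle returns, on every instance, a schedule with expected saving at least $(\frac12+\eps)\Delta^*$. This is so even if the input is written in unary.
\item[\rm(ii)] Deciding whether $V^*\le V_0$ is $\Sig$-complete, even if the input is written in unary.
\item[\rm(iii)] For binary cycle lengths, there is a constant $\eps_1>0$ such that approximating $V^*$ within $1+\eps_1$ is $\Sig$-hard. Unless the hierarchy collapses, there is no PTAS, even one that has an NP oracle and need not report the peak of its schedule.
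\end{itemize}
\end{corollary}

\begin{proof}
With an NP oracle, the peak $V(\tau)$ of any schedule can be computed in polynomial time by binary search, since a time $0\le t<k$ has polynomially many bits.

(i) Suppose that such an algorithm exists, and run it on the instances of Theorem~\ref{thm:main}(a) with parameter $\eps/2$. Its saving never exceeds $\Delta^*$. So if $\Delta^*\ge\Delta_0$, the saving exceeds $(\frac12+\frac\eps2)\Delta_0$ with probability at least $\eps$. In the other case it never does. Repeating the algorithm and evaluating its schedules shows that $\Sig\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$. By the Karp--Lipton theorem \cite{KL}, relativized to an NP oracle, the hierarchy then collapses to its third level.

(ii) The statement $V^*\le V_0$ says that there is a schedule whose inventory is at most $V_0$ at all times $0\le t<k$. So the problem is in $\Sig$. Hardness follows from Theorem~\ref{thm:main}(a) with $V_0=S-\Delta_0$.

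(iii) Use Theorem~\ref{thm:main}(b) with $\eps=1/4$ and $V_0=S-\Delta_0$. In one case $V^*\le V_0$. In the other, $V^*\ge V_0+\Delta_0/4\ge(1+1/(4\Gamma_{1/4}))V_0$. A PTAS, followed by an evaluation of its schedule, would give $\Sig\subseteq\mathrm{P}^{\mathrm{NP}}$.
\end{proof}

By Lemma~\ref{lem:half}, the constant $\frac12$ in (i) is sharp.

\section{The peak of a given schedule}\label{sec:eval}

The oracle in the last proof was used to evaluate schedules. We show here that some such help is needed to improve on the trivial bounds $S/2<V(\tau)\le S$. The proof uses H\aa stad's three-query test and its Fourier analysis \cite{Has}, applied to tables with values on the circle.

We reduce from label cover. An instance is a bipartite graph with a map $\pi_e:[a]\to[b]$ on each edge $e=(u,v)$. A labeling gives each left vertex a label in $[a]$ and each right vertex a label in $[b]$. It satisfies $e$ if $\pi_e$ maps the label of $u$ to that of $v$. For every $\beta>0$ there are constants $a,b$ such that it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $\beta$ fraction can \cite{ALMSS,Raz}.

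\begin{theorem}\label{thm:eval}
For every constant $0<\eps<1/4$ it is NP-hard, given an RSP instance with unit reorder sizes and binary cycle lengths together with a schedule $\tau$, to distinguish $V(\tau)\ge(1-\eps)S$ from $V(\tau)\le(\frac12+\eps)S$.
\end{theorem}

\begin{proof}
Let $\eta\le\eps/4$ be the reciprocal of a positive integer. Choose a real trigonometric polynomial $\Psi$ with $\Psi(\theta)\ge1-\{\theta\}$ and $\int_0^1\Psi\le\frac12+\eta$. Let $q$ be an integer larger than its degree.

A \emph{table} at a left vertex $u$ is a function $g_u:\ZZ_q^a\to\RR/\ZZ$ with $g_u(z+\mathbf 1)=g_u(z)+1/q$, where $\mathbf 1$ is the all-ones vector. Tables at right vertices are defined likewise on $\ZZ_q^b$. The tables are specified by unknowns $\theta_1,\ldots,\theta_{n_0}$, one for each vertex and each orbit of $z\mapsto z+\mathbf 1$.

Draw a uniform edge $e=(u,v)$ and uniform $z\in\ZZ_q^b$, $z'\in\ZZ_q^a$. Draw $\zeta\in\ZZ_q^a$ with independent coordinates, each $0$ with probability $1-\eta$ and uniform otherwise. Let
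\[
\Theta=g_v(z)+g_u(z')-g_u(z\circ\pi_e+z'+\zeta).
\]
This experiment can be run on polynomially many equally likely outcomes. In each outcome, $\Theta$ has the form $\theta_{\alpha_1}+\theta_{\alpha_2}-\theta_{\alpha_3}+l/q$ with $l$ an integer.

Let $D=2/\eta$ and $f_\alpha=D^{n_0+1}+D^\alpha$. For each outcome create an item of size $1$ and frequency $f=f_{\alpha_1}+f_{\alpha_2}-f_{\alpha_3}>0$. Let $T$ be $qD^{n_0+1}$ times the product of the frequencies of all items. The item gets cycle length $T/f$ and delivery time $-lT/(fq)$. Its phase at time $t$ is $\{\Theta\}$, evaluated at $\theta_\alpha=tf_\alpha/T$. So the total inventory at time $t$ is $S\cdot\EE[1-\{\Theta\}]$.

Suppose that a labeling satisfies all edges. At a vertex with label $p$ take the table $z\mapsto z_p/q$, and let $\theta^*_\alpha$ be the corresponding unknowns. For these tables, $\Theta\equiv0$ with probability at least $1-\eta$. Apply Lemma~\ref{lem:digits} to the targets $\theta^*_\alpha+\eta$, and let $t$ be $T$ times the number it provides. Then $tD^{n_0+1}/T$ is an integer, so each $\theta_\alpha-\theta^*_\alpha$ lies in $[\eta,2\eta]$ modulo $1$. At least a $1-\eta$ fraction of the items therefore have phase in $[0,3\eta]$, and $V(\tau)\ge(1-4\eta)S$.

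Now suppose that no labeling satisfies more than a $\beta$ fraction of the edges. Take any tables and any integer $h$ with $0<|h|<q$. At each vertex let $F_u=\ee(hg_u)$, and expand $F_u(z)=\sum_\xi\hat F_u(\xi)\,\ee(\xi\cdot z/q)$. Then $\sum_\xi|\hat F_u(\xi)|^2=1$. The defining property of a table forces $\hat F_u(0)=0$. Let $|\xi|$ be the size of the support of $\xi$, and define $\pi_e\xi\in\ZZ_q^b$ by $(\pi_e\xi)_{p'}=\sum_{p:\,\pi_e(p)=p'}\xi_p$. Averaging over $z$, $z'$ and $\zeta$ gives
\[
\EE\,\ee(h\Theta)=\EE_e\sum_\xi|\hat F_u(\xi)|^2\,\hat F_v(\pi_e\xi)\,(1-\eta)^{|\xi|}.
\]
Let each vertex pick a vector $\xi$ with probability $|\hat F(\xi)|^2$, and then a uniform label from its support. If $u$ picks $\xi$ and $v$ picks $\pi_e\xi$, the edge is satisfied with probability at least $1/|\xi|$. By the Cauchy--Schwarz inequality and the bound $(1-\eta)^{2|\xi|}\le1/(\eta|\xi|)$,
\[
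|\EE\,\ee(h\Theta)|^2\le\EE_e\sum_{\xi\ne0}\frac{|\hat F_u(\xi)|^2\,|\hat F_v(\pi_e\xi)|^2}{\eta|\xi|}\le\frac\beta\eta.
\]
If the constant $\beta$ is small enough, then $\EE[1-\{\Theta\}]\le\EE\,\Psi(\Theta)\le\frac12+2\eta$. This holds for the tables of every time $t$, so $V(\tau)\le(\frac12+\eps)S$.
\end{proof}

\section{Concluding Remarks}

For constant joint cycle length, the multi-cycle RSP has a fully polynomial time approximation scheme \cite{HR20}. Without that restriction it is strongly $\Sig$-complete. Unless the polynomial hierarchy collapses, one half is then the largest constant fraction of the optimal saving that can be guaranteed in polynomial time, with or without an NP oracle.

Our threshold concerns the saving. For the peak itself, Corollary~\ref{cor:main}(iii) gives only a small constant, and we do not determine the best approximation ratio. Also, the two restrictions of Theorem~\ref{thm:main} are achieved separately. In the instances with polynomially bounded data, the links may have large sizes, so the saving may be a vanishing fraction of $S$. It would be interesting to achieve both restrictions at once, and to know whether Theorem~\ref{thm:eval} holds for polynomially bounded cycle lengths. Finally, we do not know whether a deterministic polynomial time algorithm can guarantee half of the optimal saving.

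\end{document}
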